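# Linear, Symmetric or Gaussian: When Constant Step Size Stochastic Gradient Descent Has No Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear prediction with a smooth convex loss, trained by stochastic gradient descent (SGD) with a constant step-size. The averaged iterates converge to the mean of the stationary distribution of a Markov chain. For least squares this mean is the optimum, and in general it is not. We determine all losses and noise distributions for which it is the optimum whatever the distribution of the inputs. At any given step-size there are exactly three cases: the risk is quadratic, the stochastic gradient is symmetric, or the one-dimensional recursion preserves a centered Gaussian law. The third case is not contained in the other two. It occurs for passive-aggressive regression with normalized inputs and an infinite-dimensional family of skewed error distributions, and it disappears when the norm of the inputs ranges over an interval. The proof uses no expansion in the step-size. It rests on an arithmetic property of the Hermite expansions of stationary distributions.

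## 1 Introduction

We study the estimation of a linear predictor from independent observations $(X_k,Y_k)$, by SGD with a constant step-size $\gamma>0$. For a loss $\ell$ that is convex in the prediction, the recursion is

$$\theta_{k+1}=\theta_k-\gamma\,\ell'(Y_{k+1},\langle X_{k+1},\theta_k\rangle)\,X_{k+1}. \tag{1}$$

Its target is the minimizer $\theta^*$ of the risk $f(\theta)=\mathbb E\,\ell(Y,\langle X,\theta\rangle)$.

Dieuleveut, Durmus and Bach [8] analyzed such recursions as homogeneous Markov chains. The chain has a stationary distribution $\pi_\gamma$, and the averages $\bar\theta_k=(k+1)^{-1}\sum_{j\le k}\theta_j$ converge to

$$\bar\theta_\gamma=\int\theta\,\pi_\gamma(\mathrm d\theta).$$

Stationarity gives $\int f'\,\mathrm d\pi_\gamma=0$, so $\bar\theta_\gamma=\theta^*$ when $f$ is quadratic. For other objectives, [8] shows that $\bar\theta_\gamma=\theta^*+\gamma\Delta+O(\gamma^2)$ and removes the first-order term by Richardson-Romberg extrapolation.

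This paper asks for the converse: **apart from least squares, when is there no bias to remove?**

A single input distribution says little about this. In regression with independent errors, if $X$ and $-X$ have the same law, then every loss is unbiased. What distinguishes least squares is that it is unbiased for *every* input distribution. We call this property *exactness*.

Two sufficient conditions are easy to find: linearity of $f'$, and symmetry of the problem around $\theta^*$. There is also a third. A step of (1) changes only the component of $\theta_k$ along $X_{k+1}$. If this one-dimensional update preserves a Gaussian law centered at the optimum, then the full update preserves the corresponding isotropic Gaussian, whatever the direction of $X_{k+1}$. Our main result is that the list ends here.

Our contributions are the following.

- We show in Section 3.1 that the Gaussian case occurs for a standard algorithm, with a risk that is neither quadratic nor symmetric.
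- We prove in Sections 3.2 and 3.3 that exactness at one step-size implies one of the three conditions. The risk need only be twice continuously differentiable, and need not be strongly convex.
- We deduce in Section 3.4 a characterization of exact regression losses, an impossibility result for binary regression, and a genericity statement for the bias.

**Notations.** We write $N$ for a standard normal variable, and $\phi$ and $\Phi$ for its density and distribution function. The Hermite polynomials are defined by $e^{tu-t^2/2}=\sum_k H_k(u)t^k/k!$. A Markov kernel $K$ acts on functions by $h\mapsto Kh$ and on measures by $\pi\mapsto\pi K$, and $\pi(h)=\int h\,\mathrm d\pi$. The Wasserstein distance of order $p$ is $W_p$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Main results

### 2.1 Setting

We describe the loss and the noise together. If $x=X/\|X\|$, the stochastic gradient in (1) has the form $G(\langle x,\theta-\theta^*\rangle)\,x$ for a random function $G:\mathbb R\to\mathbb R$. The law of $G$ may depend on side information, such as $\|X\|$, which we call the *type* of the observation.

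Let therefore $(G_a)_{a\in\mathcal A}$ be a family of random functions, and let $g_a(u)=\mathbb E\,G_a(u)$. The following assumptions hold throughout, for every $a\in\mathcal A$.

**A1.** Almost surely, $G_a$ is nondecreasing and $L$-Lipschitz.

**A2.** There is $t>0$ such that $\mathbb E\,e^{t|G_a(0)|}<\infty$.

**A3.** The function $g_a$ is continuously differentiable, $g_a(0)=0$, and $g_a'>0$ everywhere.

Assumption A1 corresponds to the almost sure co-coercivity of [8]. Assumption A2 is automatic for Lipschitz losses. Assumption A3 replaces the strong convexity and the five derivatives required in [8].

A *design* in dimension $d$ is a finitely supported distribution of pairs $(x,a)$, where $a\in\mathcal A$ and the $x$ are unit vectors that span $\mathbb R^d$. Given a design and $\gamma\in(0,2/L)$, SGD is the recursion

$$\theta_{k+1}=\theta_k-\gamma\,G_{k+1}(\langle x_{k+1},\theta_k-\theta^*\rangle)\,x_{k+1}. \tag{2}$$

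At each step, independently of the past, $(x_{k+1},a_{k+1})$ is drawn from the design and $G_{k+1}$ is drawn from the law of $G_{a_{k+1}}$. The objective has gradient $f'(\theta)=\mathbb E[g_a(\langle x,\theta-\theta^*\rangle)x]$.

We say that SGD is **exact at step-size $\gamma$** if $\bar\theta_\gamma=\theta^*$ for every design in every dimension.

**Example 1.** *(a) Regression with independent errors.* Let $Y=\langle X,\theta^*\rangle+\varepsilon$ with $\varepsilon$ independent of $X$. Use the loss $\ell(\langle X,\theta\rangle-Y)$, where $\psi=\ell'$ satisfies $\mathbb E\,\psi(-\varepsilon)=0$. For inputs of unit norm there is a single type, $G(u)=\psi(u-\varepsilon)$. An input of norm $\alpha$ has the type

$$G_\alpha(u)=\alpha\,G(\alpha u). \tag{3}$$

For bounded inputs, the assumptions cover the pseudo-Huber and log-cosh losses with no moment condition on the errors. They cover the Huber loss when the errors have a positive density.

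*(b) Binary regression with a known offset.* Let $Y=\pm1$ with $\mathbb P(Y=1\mid X,O)=p(\langle X,\theta^*\rangle+O)$, and use a loss $\ell(Y,\langle X,\theta\rangle+O)$. The type is $(\alpha,\eta)=(\|X\|,\langle X,\theta^*\rangle+O)$, and $G_{\alpha,\eta}(u)=\alpha\,\ell'(Y,\eta+\alpha u)$ with $\mathbb P(Y=1)=p(\eta)$. The condition $g_{\alpha,\eta}(0)=0$ says that the loss is Fisher consistent. Logistic regression with bounded inputs satisfies A1–A3.

### 2.2 Summary and discussion of main results

Consider the following three conditions.

- **(Q)** Every $g_a$ is linear.
- **(S)** For every $a$ and $u$, the variables $G_a(-u)$ and $-G_a(u)$ have the same law.
- **(G)** There is $\tau\ge0$ such that, for every $a$, if $U\sim\mathcal N(0,\tau)$ is independent of $G_a$, then $U-\gamma G_a(U)\sim\mathcal N(0,\tau)$.

The case $\tau=0$ of (G) is the noiseless setting, where $G_a(0)=0$ almost surely. Theorem 7 states that, for each $\gamma\in(0,2/L)$,

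$$\text{SGD is exact at step-size }\gamma\iff\text{(Q), (S) or (G) holds.}$$

A property of all designs in all dimensions is thus decided by three one-dimensional tests. The conditions cannot be mixed: the same one must hold for all types.

Conditions (Q) and (S) do not involve $\gamma$. Condition (G) does, and Proposition 4 shows that it can hold when the other two fail. In the presence of noise, it cannot hold for an interval of input norms (Proposition 8). In regression with such inputs, exactness at one step-size therefore implies exactness at all of them. For a Lipschitz loss, it is then equivalent to symmetry of both the loss and the errors (Corollary 9).

Finally, the bias is not confined to the special designs used in the proof. In the strongly convex case, if the three conditions fail, then every design of large enough dimension is either biased or becomes so after an arbitrarily small contamination (Proposition 11).

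### 2.3 Related work

The absence of bias for least squares underlies the $O(1/n)$ rate of Bach and Moulines [3]. The expansion of [8] refines the small step-size limit of Pflug [16]. It has since been turned into finite-time bounds [17], taken to higher order [15], and extended to Markovian data [1, 11] and to nonsmooth recursions [19]. These expansions give necessary conditions for the bias to vanish as $\gamma\to0$. They do not decide whether it vanishes at a given step-size.

The closest results on exact cancellation are sufficient conditions. Huo, Chen and Xie [10] identify several linear recursions with Markovian data that have no bias. Babichev and Bach [2] use the identity $\pi_\gamma(f')=0$ by averaging predictions instead of parameters. The sufficiency of (S) is folklore. Condition (G) is related to rating systems that use a Metropolis step to obtain a known invariant distribution, as in Brinkhuis and Maris [6] and Bolsinova et al. [4]. We are not aware of an earlier converse. In spirit, Theorem 7 is a characterization theorem of the kind collected by Kagan, Linnik and Rao [13].

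The tools we use are classical. Proposition 5 is an instance of stochastic averaging [14]. Hermite polynomials are a standard tool for kinetic models coupled to a Gaussian thermostat [5]. The last step of the proof resembles the Phragmén-Lindelöf proof of Hardy's uncertainty principle [9].

## 3 Detailed analysis

By translation we may take $\theta^*=0$. Let $K_a$ be the Markov kernel on $\mathbb R$ of the map $u\mapsto u-\gamma G_a(u)$. For a unit vector $x$, let $K_{x,a}$ be the kernel on $\mathbb R^d$ that applies $K_a$ to $\langle x,\theta\rangle$ and leaves the orthogonal component unchanged. By A1, these kernels come from random $1$-Lipschitz maps, so they do not increase any distance $W_p$.

**Limit distribution.** We first check that $\bar\theta_\gamma$ is well defined without strong convexity.

**Proposition 2.** *For every design and every $\gamma\in(0,2/L)$, the chain (2) has a unique invariant distribution $\pi_\gamma$, and $\pi_\gamma$ has a finite third moment. From any starting point, $\theta_k$ converges in law to $\pi_\gamma$, and $\bar\theta_k\to\bar\theta_\gamma$ almost surely.*

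The proof is in Section 5.1.

### 3.1 Three sufficient conditions

**Proposition 3.** *Each of (Q), (S) and (G) implies that SGD is exact at step-size $\gamma$. Under (G), $\pi_\gamma=\mathcal N(\theta^*,\tau\,\mathrm{Id})$ for every design.*

*Proof.* Under (Q), $f'$ is linear and invertible, and $f'(\bar\theta_\gamma)=\pi_\gamma(f')=0$. Under (S), every $K_{x,a}$ commutes with $\theta\mapsto-\theta$, so $\pi_\gamma$ is symmetric by uniqueness. Under $\mathcal N(0,\tau\,\mathrm{Id})$, the variable $\langle x,\theta\rangle$ has law $\mathcal N(0,\tau)$ and is independent of the orthogonal component. Hence (G) makes this distribution invariant for every $K_{x,a}$. ∎

We now show that (G) is a separate case. In Example 1(a), take inputs of unit norm, $\gamma=1$, and

$$\ell(t)=\tfrac12(|t|-b)_+^2,\qquad b>0.$$

SGD then projects $\theta_k$ on the slab $\{\theta:|\langle X_{k+1},\theta\rangle-Y_{k+1}|\le b\}$. This is the passive-aggressive regression algorithm [7].

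**Proposition 4.** *For every $b>0$, there is an infinite-dimensional convex set of error distributions for which A1–A3 hold, $g'$ is bounded away from zero, and passive-aggressive regression satisfies*

$$\pi_\gamma=\mathcal N(\theta^*,\mathrm{Id})$$

*for every design in every dimension. For all but one of these distributions $g$ is not odd, so that (Q) and (S) both fail.*

The construction is explicit and is given in Section 5.2.

### 3.2 Continuous interpretation of special designs

We turn to necessity. If $G_a(0)=0$ almost surely for all $a$, then (G) holds. We therefore fix a type $a_0$ for which this is false. Let $\nu$ be the invariant law of $K_{a_0}$, and set

$$\tau=\frac{\gamma\int\mathbb E[G_{a_0}(w)^2]\,\nu(\mathrm dw)}{2\int g_{a_0}'(w)\,\nu(\mathrm dw)}. \tag{4}$$

This number is positive. Otherwise $g_{a_0}=0$ holds $\nu$-almost everywhere, which forces $\nu=\delta_0$ and then $G_{a_0}(0)=0$.

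A *jump Ornstein-Uhlenbeck (OU) process* is a Markov process on some $\mathbb R^d$ with generator

$$\mathcal L=\sum_{i=1}^d\kappa_i\big(\tau\,\partial_i^2-\theta_i\,\partial_i\big)+\sum_{j}r_j\,(K_{x_j,a_j}-\mathrm{Id}). \tag{5}$$

Here $\theta_i$ is the $i$-th coordinate, $\kappa_i,r_j>0$, and the second sum is finite and possibly empty. The process follows an OU diffusion and makes SGD steps at Poisson times.

We use two properties of these processes. First, let $\kappa=\min_i\kappa_i$. Two copies driven by the same noise satisfy

$$\|\vartheta_t-\vartheta_t'\|\le e^{-\kappa t}\|\vartheta_0-\vartheta_0'\|. \tag{6}$$

A jump increases the norm by at most $\gamma|G_a(0)|$, so by A2 all moments remain finite on bounded time intervals. The semigroup is therefore a strict contraction for each $W_p$. It has a unique invariant law $\pi$, with moments of all orders.

Second, suppose that the process is obtained from a semigroup $(P_t^0)$ by adding jumps with kernel $K$ at rate $r$. Conditioning on the last of these jumps gives

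$$P_T=e^{-rT}P^0_T+\int_0^Tre^{-rt}P_{T-t}KP_t^0\,\mathrm dt.$$

Applying $\pi$ and letting $T\to\infty$ gives

$$\pi=\pi K\int_0^\infty re^{-rt}P^0_t\,\mathrm dt. \tag{7}$$

The next result shows that SGD, at the fixed step-size $\gamma$, can imitate any such process.

**Proposition 5.** *Let $\pi$ be the invariant law of a jump OU process on $\mathbb R^d$. There is a family of designs in dimension $d+1$ along which the marginal of $\pi_\gamma$ on the last $d$ coordinates converges weakly to $\pi$, with bounded second moments. In particular, if SGD is exact, then $\pi$ has mean zero.*

The proof is in Section 5.3. Most inputs of these designs are almost parallel to the extra coordinate. That coordinate equilibrates quickly and passes many small increments to the others, which produces the diffusion in (5).

### 3.3 Hermite expansion of the limit distributions

Replacing each $G_a(u)$ by $G_a(\sqrt\tau u)/\sqrt\tau$, we assume in this section that $\tau=1$.

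We recall a standard fact (see [12]). The linear map $u_1^{k_1}\cdots u_d^{k_d}\mapsto H_{k_1}(u_1)\cdots H_{k_d}(u_d)$ does not depend on the choice of orthonormal coordinates. Let $\mathcal H_M$ be the image of the homogeneous polynomials of degree $M$. By polarization, $\mathcal H_M$ is spanned by the functions $H_M(\langle v,\cdot\rangle)$ with $\|v\|=1$.

Let $\mathcal D$ be the set of integers $k\ge0$ such that

$$\int H_k(\langle v,\theta\rangle)\,\pi(\mathrm d\theta)\ne0$$

for some unit vector $v$ and the invariant law $\pi$ of some jump OU process, in any dimension. If $M\notin\mathcal D$, then every such $\pi$ vanishes on $\mathcal H_M$. We have $0\in\mathcal D$, and by Proposition 5 exactness implies $1\notin\mathcal D$.

Define the Hermite coefficients of the one-dimensional kernels by

$$c^a_{ij}=\mathbb E\big[H_i(N)\,(K_aH_j)(N)\big].$$

**Lemma 6.** *If $k\in\mathcal D$, $i\le k$ and $c^a_{ij}\ne0$, then $k-i+j\in\mathcal D$.*

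*Proof.* Put $n=k-i$ and $M=n+j$. We assume that $M\notin\mathcal D$ and show that $c^a_{ij}=0$. Choose a process on $\mathbb R^d$ with invariant law $\pi$, and a unit vector $v$, such that $V=\langle v,\theta\rangle$ satisfies $\pi(H_k(V))\ne0$.

*Step 1: adding a coordinate and a rare jump.* Fix $\rho\in(-1,1)$ and put $\beta=\sqrt{1-\rho^2}$. For $r\in(0,1]$, add an independent OU coordinate $z$ with rate $\kappa_{d+1}=1/r$. The enlarged process has invariant law $\pi_0=\pi\otimes\mathcal N(0,1)$, whatever $r$ is. Then add jumps at rate $r$ with kernel $K=K_{x,a}$, where $x=(\rho v,\beta)$. Call the resulting invariant law $\pi_r$.

Let $\kappa=\min(1,\kappa_1,\dots,\kappa_d)$. By (6) and (7), for every $p\ge1$,

$$W_p(\pi_r,\pi_0)\le\Big(\frac r{r+p\kappa}\Big)^{1/p}\big(W_p(\pi_r,\pi_0)+W_p(\pi_0K,\pi_0)\big).$$

Hence $W_p(\pi_r,\pi_0)\to0$ as $r\to0$.

*Step 2: isolating the effect of one jump.* For $1\le l\le M$, let $h_l=H_{M-l}(V)H_l(z)$. The OU semigroup of $z$ multiplies $H_l(z)$ by $e^{-lt/r}$. Since $h_l\in\mathcal H_M$, identity (7) gives

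$$0=\pi_r(h_l)=\frac r\lambda\,(\pi_rKU_\lambda)(h_l),\qquad\lambda=r+l/r.$$

Here $U_\lambda$ runs the original process on $\mathbb R^d$ for an exponential time of rate $\lambda$ and leaves $z$ unchanged.

The kernels $K$ and $U_\lambda$ do not increase $W_p$. Moreover $\pi_0KU_\lambda\to\pi_0K$ in $W_p$ as $\lambda\to\infty$, because $\mathbb E\|\vartheta_t-\vartheta_0\|^p$ is bounded in $t$ and tends to $0$ with $t$. Letting $r\to0$, we obtain $\pi_0K(h_l)=0$ for $1\le l\le M$.

Now let $u=\rho V+\beta z$ and $u^\perp=\beta V-\rho z$. The kernel $K$ applies $K_a$ to $u$ and does not change $u^\perp$. Therefore

$$\pi_0K(H_M(u^\perp))=\pi_0(H_M(u^\perp))=0.$$

The monomials $V^{M-l}z^l$ with $l\ge1$, together with $(u^\perp)^M$, span the homogeneous polynomials of degree $M$ in $(V,z)$. So $\pi_0K$ also vanishes on $H_n(u^\perp)H_j(u)$. This means that

$$\pi_0\big(H_n(u^\perp)\,(K_aH_j)(u)\big)=0\qquad\text{for all }\rho\in(-1,1). \tag{8}$$

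*Step 3: varying the angle.* Under $\pi_0$ and given $V$, the variable $u$ has density $p_\rho(u\mid V)=\beta^{-1}\phi((u-\rho V)/\beta)$, and $u^\perp=(V-\rho u)/\beta$. Mehler's formula reads

$$\beta^{-1}\phi\Big(\frac{V-\rho u}\beta\Big)=\phi(V)\sum_{s\ge0}\frac{\rho^s}{s!}H_s(V)H_s(u).$$

Differentiate it $n$ times in $V$, and use $\phi(u^\perp)\phi(u)=\phi(V)\phi(z)$. This gives

$$\beta^{-n}H_n(u^\perp)\,p_\rho(u\mid V)=\phi(u)\sum_{s\ge0}\frac{\rho^s}{s!}H_{n+s}(V)H_s(u).$$

For $|\rho|\le1/2$, each $\rho$-derivative of the left side is $p_\rho(u\mid V)$ times a polynomial in $(u,V)$ with bounded coefficients. The function $K_aH_j$ has polynomial growth, and $V$ has all moments. We may therefore divide (8) by $\beta^n$ and differentiate $i$ times under the integral. At $\rho=0$ this yields $\pi(H_k(V))\,c^a_{ij}=0$, so $c^a_{ij}=0$. ∎

**Theorem 7.** *Assume A1–A3 and let $\gamma\in(0,2/L)$. Then SGD is exact at step-size $\gamma$ if and only if (Q), (S) or (G) holds.*

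*Proof.* Sufficiency is Proposition 3. Assume that SGD is exact. The noiseless case was settled in Section 3.2, so we may use the notation above, with $1\notin\mathcal D$.

Suppose first that $c^a_{0j}=0$ for all $a$ and all $j\ge1$. Then $\mathcal N(0,1)K_a$ has the moments of $\mathcal N(0,1)$. These determine the law, so (G) holds.

Otherwise $c^a_{0j_0}\ne0$ for some $a$ and some $j_0\ge1$. By Lemma 6, $\mathcal D$ is stable under adding $j_0$. In particular it contains all nonnegative multiples of $j_0$. Define

$$\mathcal J=\{j-i:\ c^a_{ij}\ne0\text{ for some }a\},\qquad m=\gcd\mathcal J\ge1.$$

*Case $m=1$.* The set $\mathcal J$ generates the finite group $\mathbb Z/j_0\mathbb Z$, and so also generates it as a semigroup. Every residue class thus contains a finite sum $\sum_t(j_t-i_t)$ with $c^{a_t}_{i_tj_t}\ne0$. Start from a multiple of $j_0$ larger than $\sum_ti_t$ and apply Lemma 6 once for each term. This shows that $\mathcal D$ meets every residue class. Hence $\mathcal D$ contains all large integers.

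If $k\in\mathcal D$ and $c^a_{k1}\ne0$, then Lemma 6 gives $1\in\mathcal D$. So $c^a_{k1}=0$ for all large $k$. These numbers are the Hermite coefficients of $K_aH_1(u)=u-\gamma g_a(u)$, so $g_a$ is a polynomial. Being Lipschitz and zero at the origin, it is linear, and (Q) holds.

*Case $m$ even.* Then $c^a_{ij}=0$ whenever $i+j$ is odd. The continuous function $K_aH_j$ therefore has the parity of $j$. It follows that $-u-\gamma G_a(-u)$ and $-(u-\gamma G_a(u))$ have the same moments. By A1 and A2 both have an exponential moment, so they have the same law, and (S) holds.

*Case $m\ge3$ odd.* Fix $a$, let $T(u)=u-\gamma g_a(u)$, and define

$$B(\zeta)=\mathbb E\big[T(N)e^{\zeta N-\zeta^2/2}\big]=\sum_{i\ge0}c^a_{i1}\frac{\zeta^i}{i!},\qquad\zeta\in\mathbb C.$$

Since $|c^a_{i1}|\le C\sqrt{i!}$, the functions $B$ and $B'$ are entire of order at most $2$. For real $\zeta$ we have $B(\zeta)=\mathbb E\,T(\zeta+N)$, and $T$ is $1$-Lipschitz, so $|B'|\le1$ on $\mathbb R$.

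Only indices $i\equiv1\pmod m$ occur in the series, so $B'$ is invariant under rotation by $2\pi/m$. As $m$ is odd, it follows that $|B'|\le1$ on every ray whose angle is a multiple of $\pi/m$.

The Phragmén-Lindelöf theorem [18, §5.61] states that a function holomorphic and of order less than $m$ in a sector of opening $\pi/m$ obeys inside the sector any bound that it obeys on the two sides. Since $2<m$, the function $B'$ is bounded on $\mathbb C$, hence constant. So $c^a_{i1}=0$ for $i\ge2$, and (Q) holds. ∎

### 3.4 Consequences for regression and classification

In the presence of noise, the Gaussian case requires the step-size and the input norm to be tuned to the problem.

**Proposition 8.** *Let $G$ satisfy A1–A3, with $\mathbb P(G(0)\ne0)>0$.*

*(a) If $0<R_0<R$, the family $(G_\alpha)_{\alpha\in[R_0,R]}$ defined by (3) does not satisfy (G) at any step-size.*

*(b) If $|G|$ is bounded by a constant, the step-sizes at which the single type $G$ satisfies (G) have no accumulation point in $(0,2/L)$.*

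In Example 1(a), say that the problem is *symmetric* if there is $s\in\mathbb R$ such that $\varepsilon-s$ has a symmetric law and $t\mapsto\ell(t-s)$ is even.

**Corollary 9.** *In Example 1(a), assume A1–A3 and $\mathbb P(\psi(-\varepsilon)\ne0)>0$.*

*(a) Let the input norms range over $[R_0,R]$, with $0<R_0<R$. Then SGD is exact at one admissible step-size, or equivalently at all of them, if and only if the problem is symmetric or $u\mapsto\mathbb E\,\psi(u-\varepsilon)$ is linear. The second alternative is impossible if $\ell$ is Lipschitz. It forces $\ell$ to be quadratic if the characteristic function of $\varepsilon$ has no real zero.*

*(b) Let the inputs have unit norm, and let $\ell$ be Lipschitz. Then SGD is exact on a nondegenerate interval of step-sizes if and only if the problem is symmetric.*

**Corollary 10.** *In Example 1(b), let $p:\mathbb R\to(0,1)$ be strictly increasing. Let the offsets be arbitrary and the input norms range over $[R_0,R]$, with $0<R_0<R$. Then no loss satisfying A1–A3 makes SGD exact, at any step-size.*

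This applies in particular to the logistic and probit models. Our last result shows that, when bias exists, it is the rule.

**Proposition 11.** *Assume that each $g_a'$ is bounded away from zero and that (Q), (S) and (G) all fail. Then in every large enough dimension there is a design $\mathsf P_1$ with the following property. For every design $\mathsf P_0$, the mixture $(1-t)\mathsf P_0+t\mathsf P_1$ has $\bar\theta_\gamma\ne\theta^*$ for all but finitely many $t\in[0,1]$.*

These four results are proved in Section 5.4.

### 3.5 Discussion

**Expansion in the step-size.** The analysis of [8] fixes the design and lets $\gamma\to0$. The stationary law then concentrates at $\theta^*$, and the coefficients of the expansion depend only on the behavior of the loss near the optimum. This cannot detect (G), which is a global identity at one value of $\gamma$.

**Expansion in the degree.** Here $\gamma$ is fixed and the design varies. The reference law is a Gaussian rather than a point mass, so it sees the loss on the whole line. An SGD step moves Hermite components from degree $k$ to degree $k-i+j$, and the bias is the component of degree one. Lemma 6 shows that these moves cannot cancel for all designs at once. The three conditions are then the three ways of never reaching degree one:

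- under (G), nothing leaves degree zero;
- under (S), only even degrees are reached;
- under (Q), no other degree feeds into degree one.

## 4 Conclusion

For linear prediction, we have characterized when averaged constant step-size SGD converges to the optimum for all input distributions. Outside the three cases, some input distribution produces a bias, however the step-size is fixed.

Several questions remain. (a) The proof gives no bound on the dimension in which the bias first appears, and no lower bound on its size. (b) For unit-norm inputs and losses that are not Lipschitz, we do not know whether (G) can hold on an interval of step-sizes in a noisy problem where (Q) and (S) fail. (c) For vector-valued predictions, other symmetry groups become available, and the classification is open.

## 5 Postponed proofs

In Sections 5.1 and 5.3 and in the proof of Proposition 11, we replace $G_a$ by $\gamma G_a$, so that $\gamma=1$ and $L<2$.

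### 5.1 Preliminary results and proof of Proposition 2

**Lemma 12.** *Fix a type $a$ and write $G=G_a$, $g=g_a$. For a unit vector $x$, a point $\xi$, and $u=\langle x,\xi\rangle$,*

$$K_{x,a}\|\cdot\|^4(\xi)\le\|\xi\|^4-c\,\|\xi\|^2\,ug(u)+C(1+\|\xi\|^2). \tag{9}$$

*Moreover $ug(u)\ge c(|u|-1)$, $\ \mathbb E\,G(u)^2\le C(1+ug(u))$ and $\mathbb E\,G(u)^4\le C(1+u^3g(u))$.*

*Proof.* Write $G(u)=Z+\Lambda u$, with $Z=G(0)$ and a random $\Lambda\in[0,L]$. Then $\mathbb EZ=0$ and $\mathbb E[\Lambda u^2]=ug(u)$, which gives the two moment bounds. The lower bound on $ug(u)$ holds because $g$ is increasing and $g(-1)<0<g(1)$.

Let $Q=\|\xi\|^2$. After the step, the squared norm is $Q-A+B$, where

$$A=\Lambda(2-\Lambda)u^2\in[0,Q],\qquad B=-2(1-\Lambda)uZ+Z^2.$$

Hence $(Q-A+B)^2\le Q^2-QA+2QB+2A|B|+B^2$. Since $\Lambda^2u^2\le AL/(2-L)$, Young's inequality gives

$$2QB\le-4QuZ+\tfrac14QA+CQZ^2,\qquad 2A|B|\le\tfrac14QA+CQZ^2,\qquad B^2\le8QZ^2+2Z^4.$$

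Taking expectations and using $\mathbb EA\ge(2-L)\,ug(u)$ proves (9). ∎

**Lemma 13.** *Let $R$ be a Markov kernel, and let $\mathcal V,F\ge0$ be finite functions with $R\mathcal V-\mathcal V\le C-F$. Then every invariant law $\pi$ satisfies $\pi(F)\le C$.*

*Proof.* We have $n^{-1}\sum_{k<n}R^kF\le C+\mathcal V/n$. So $\pi(F\wedge M)\le\pi(M\wedge(C+\mathcal V/n))$ for every $M$. Let $n\to\infty$ and then $M\to\infty$. ∎

*Proof of Proposition 2.* Let $R$ be the kernel of (2). Average (9) over the design. Since the directions span $\mathbb R^d$,

$$R\|\cdot\|^4(\theta)\le\|\theta\|^4-c\|\theta\|^3+C.$$

The Cesàro averages of the laws of $\theta_k$ are therefore tight. As $R$ is Feller, an invariant law exists. It has a third moment by Lemma 13.

Run a stationary copy $\theta_k'$ and a copy $\theta_k$ started from a fixed point, with the same observations. Let $u_k'$ and $u_k$ be their components along $x_{k+1}$. By A1,

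$$\|\theta_{k+1}-\theta_{k+1}'\|^2\le\|\theta_k-\theta_k'\|^2-(2-L)\big(G_{k+1}(u_k)-G_{k+1}(u_k')\big)(u_k-u_k'). \tag{10}$$

Thus the distance is nonincreasing, and $\sum_k\mathbb E\langle f'(\theta_k)-f'(\theta_k'),\theta_k-\theta_k'\rangle<\infty$. The sequence $(\theta_k')$ is tight, and $f''$ is continuous and positive definite. So the distance tends to $0$ in probability, and by monotonicity almost surely.

This gives convergence in law and uniqueness. A unique invariant law is ergodic, so Birkhoff's theorem gives the convergence of the averages. ∎

### 5.2 Proof of Proposition 4

The one-dimensional update projects $u$ on $[\varepsilon-b,\varepsilon+b]$. Let $\varepsilon$ have a continuous distribution function $F$. If $u\sim\mathcal N(0,1)$, the projection has distribution function $F(t-b)(1-\Phi(t))+F(t+b)\Phi(t)$. So (G) holds with $\tau=1$ if and only if

$$1-F(t+b)=\omega(t)\,F(t-b)\quad\text{for all }t,\qquad\text{where }\omega=\frac{1-\Phi}\Phi. \tag{11}$$

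Let $k_0=4\phi(0)$. We have $-\omega'=\phi/\Phi^2$, and

$$k_0\,\omega(t)\le-\omega'(t)\le k_0\qquad\text{for }t\ge0. \tag{12}$$

The second inequality is clear. The first says that $4\Phi(1-\Phi)\le e^{-t^2/2}$, that is, $\mathbb P(|N|\le t)^2\ge1-e^{-t^2/2}$. This holds because the square $[-t,t]^2$ contains the disc of radius $t$.

*Solving (11).* Start from any Lipschitz function $F:[-b,b]\to(0,1)$ such that

$$F(-b)+F(b)=1,\qquad 0\le F'\le k_0\min(F,1-F). \tag{13}$$

Use (11) for $t\ge0$ to define $F$ successively on $[b,3b]$, $[3b,5b]$, and so on. Since $\omega(0)=1$, the extension is continuous, and almost everywhere

$$F'(t+b)=-\omega'(t)F(t-b)-\omega(t)F'(t-b).$$

Suppose that $0\le F'\le k_0F$ up to some interval. Then (12) gives $0\le F'(t+b)\le k_0F(t-b)$ on the next one. So $F$ remains nondecreasing, and $F'(t+b)\le k_0F(t+b)$. By induction, $F$ is nondecreasing on $[-b,\infty)$, and $0<1-F(t+b)\le\omega(t)$ for $t\ge0$.

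The same construction applied to $t\mapsto1-F(-t)$ extends $F$ to the left and gives (11) for $t\le0$. We obtain a distribution function with Gaussian tails, which depends affinely on its restriction to $[-b,b]$.

*Checking the assumptions.* A1 and A2 hold. The derivative $g'(u)=F(u-b)+1-F(u+b)$ is continuous, positive, and tends to $1$ at infinity. It is therefore bounded away from zero. It remains to ensure that

$$g(0)=\int_{-\infty}^{-b}F-\int_b^\infty(1-F)=0.$$

On $[-b,b]$, take $F(t)=\frac12+\delta t+e(t)$, where $\delta>0$ is small and $e$ is even, smooth and compactly supported in $(-b,b)$. Then (13) holds whenever $e$ is small in $C^1$. For $e=0$ the law is symmetric, so $g(0)=0$. Hence $g(0)$ is a linear form in $e$, and its kernel is infinite-dimensional. The small elements of this kernel give the required convex set.

Finally, (11) gives

$$g'(u)=\frac{F(u-b)}{\Phi(u)},\qquad g'(-u)=\frac{1-F(b-u)}{\Phi(u)}.$$

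For $u\in[0,2b]$ the difference is $2e(u-b)/\Phi(u)$. So $g$ is not odd unless $e=0$. ∎

### 5.3 Proof of Proposition 5

Write $G=G_{a_0}$, $g=g_{a_0}$ and $\mu_0=\nu(g')$. Denote points of $\mathbb R\times\mathbb R^d$ by $\xi=(w,\theta)$, and let $(e_i)$ be the canonical basis of $\mathbb R^d$. For $\delta\in(0,1/2]$, put $\beta=\sqrt{1-\delta^2}$. Consider the design with weights proportional to

$$\frac{\kappa_i}{2\mu_0\delta^2}\ \text{ on each of }\big((\beta,\pm\delta e_i),a_0\big),\qquad r_j\ \text{ on }\big((0,x_j),a_j\big).$$

Let $\Pi_\delta$ be its stationary law. Let $\mathcal L_\delta$ be the sum of the operators $K_{x,a}-\mathrm{Id}$ with these weights. Set $u_i^\pm=\beta w\pm\delta\theta_i$. The constants below do not depend on $\delta$.

*Step 1: moment bounds.* Define the nonnegative functions

$$S=\sum_{i,\pm}u_i^\pm g(u_i^\pm),\qquad D=\sum_i\theta_i\,\frac{g(u_i^+)-g(u_i^-)}\delta.$$

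By (9),

$$\delta^2\mathcal L_\delta\|\xi\|^4\le-c\|\xi\|^2S+C(1+\|\xi\|^2).$$

An input $(\beta,\pm\delta e_i)$ moves $\theta$ by $y=\mp\delta G(u_i^\pm)e_i$, and

$$\|\theta+y\|^4\le\|\theta\|^4+4\|\theta\|^2\langle\theta,y\rangle+C(\|\theta\|^2\|y\|^2+\|y\|^4).$$

Use the moment bounds of Lemma 12 for these inputs, and (9) in $\mathbb R^d$ for the others. This gives

$$\mathcal L_\delta\|\theta\|^4\le-c\|\theta\|^2D+C\|\xi\|^2S+C(1+\|\xi\|^2).$$

Let $t=|w|+\delta\|\theta\|$, so that $S\ge ct-C$. For a large constant $C_1$, the function $\mathcal V=\|\theta\|^4+C_1\delta^2\|\xi\|^4$ then satisfies

$$\mathcal L_\delta\mathcal V\le-c\|\theta\|^2D-c\,t\|\xi\|^2+C(1+\|\xi\|^2).$$

When $t$ exceeds a large constant $t_0$, the second term absorbs $C\|\xi\|^2$. When $t\le t_0$, the coordinate $w$ is bounded and $D\ge c\|\theta\|^2$ by A3, so the first term absorbs it up to a constant. In both cases $\mathcal L_\delta\mathcal V\le C-c(1+t)\|\xi\|^2$. Since $|u_i^\pm|\le\min(t,\|\xi\|)$, Lemma 13 gives

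$$\Pi_\delta\Big(\|\xi\|^2+\sum_{i,\pm}|u_i^\pm|^3\Big)\le C. \tag{14}$$

Let $\Pi$ be a weak limit point of $\Pi_\delta$ as $\delta\to0$, and let $\pi'$ be its $\theta$-marginal. It suffices to prove that $\pi'=\pi$.

*Step 2: the fast coordinate.* For bounded Lipschitz functions $\chi(w)$ and $h(\theta)$,

$$\delta^2\mathcal L_\delta(\chi\otimes h)=\frac{\sum_i\kappa_i}{\mu_0}\,(K_{a_0}\chi-\chi)\otimes h+O\big(\delta(1+\|\xi\|)\big).$$

Integrate against $\Pi_\delta$ and pass to the limit. This gives $\Pi(\chi\otimes h)=\Pi(K_{a_0}\chi\otimes h)$. The identity can be iterated, and $K_{a_0}^n\chi\to\nu(\chi)$ pointwise by Proposition 2. Hence $\Pi=\nu\otimes\pi'$.

*Step 3: the slow coordinates.* Let $h(\theta)$ be smooth and bounded, with bounded derivatives. By Taylor's formula,

$$\begin{aligned}\mathcal L_\delta h={}&\sum_i\frac{\kappa_i}{2\mu_0}\Big[-\frac{g(u_i^+)-g(u_i^-)}\delta\,\partial_ih+\frac{\mathbb E\,G(u_i^+)^2+\mathbb E\,G(u_i^-)^2}2\,\partial_i^2h\Big]\\&+\sum_jr_j(K_{x_j,a_j}h-h)+O\Big(\delta\sum_{i,\pm}(1+|u_i^\pm|^3)\Big).\end{aligned}$$

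By (14), the remainder tends to $0$ in $L^1(\Pi_\delta)$, and the bracket is bounded in $L^{3/2}(\Pi_\delta)$. The bracket also converges locally uniformly to

$$-2g'(w)\theta_i\,\partial_ih+\mathbb E[G(w)^2]\,\partial_i^2h.$$

Integrating and using Step 2 and (4), we obtain $\pi'(\mathcal Lh)=0$.

*Step 4: identification.* Write $\mathcal L=\mathcal L^0+r(K-\mathrm{Id})$, where $\mathcal L^0$ is the OU part, with semigroup $(P_t^0)$, and

$$r=1+\sum_jr_j,\qquad K=\frac1r\Big(\mathrm{Id}+\sum_jr_jK_{x_j,a_j}\Big).$$

Let $h_0$ be smooth and bounded, with bounded derivatives. Then so is $h=\int_0^\infty e^{-rt}P_t^0h_0\,\mathrm dt$, and $rh-\mathcal L^0h=h_0$. Step 3 gives $\pi'(h_0)=r\,\pi'(Kh)$.

Thus $\pi'$ solves the fixed-point equation (7). By (6), the right side of (7) contracts $W_1$ by the factor $r/(r+\kappa)$. Hence $\pi'=\pi$. ∎

### 5.4 Proofs of the results of Section 3.4

*Proof of Proposition 8.* Suppose that $u\mapsto u-sG(u)$ preserves $\mathcal N(0,v)$ for some $s>0$. Then $v>0$, since $G(0)$ is not almost surely zero. Put $\sigma=v/s$ and $m_\lambda(t)=\mathbb E\,e^{-\lambda G(t)}$. Compare the Laplace transforms of the two laws at $\lambda/s$ and shift the Gaussian variable. This gives

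$$\mathbb E\,m_\lambda(\lambda\sigma+\sqrt v\,N)=1\qquad\text{for all }\lambda\in\mathbb R. \tag{15}$$

By A1, $m_\lambda$ is then finite everywhere and $\log m_\lambda$ is Lipschitz.

We claim that (15) cannot hold, with one value of $\sigma$, for a set of $v$ that accumulates in $(0,\infty)$. The left side is analytic in $v>0$, so it would equal $1$ for all $v$. Injectivity of the Laplace transform, in the variable $1/v$, would then give

$$m_\lambda(\lambda\sigma+t)+m_\lambda(\lambda\sigma-t)=2\qquad\text{for all }t.$$

Taking $t=\lambda\sigma$ gives $\mathbb E\,e^{-\lambda G(0)}\le2$ for all real $\lambda$. This forces $G(0)=0$ almost surely, which proves the claim.

(a) Condition (G) for $G_\alpha$ gives (15) with $s=\gamma\alpha^2$ and $v=\tau\alpha^2$. The ratio $\sigma=\tau/\gamma$ does not depend on $\alpha$, so the claim applies.

(b) It suffices to show that $\sigma$ is the same at all step-sizes where (G) holds, since then $v=\sigma\gamma$ and the claim applies. Suppose that (15) holds for $(\sigma_1,v_1)$ and $(\sigma_2,v_2)$ with $\sigma_1<\sigma_2$. Choose $\sigma_1<\sigma'<\sigma''<\sigma_2$. For $\lambda>0$, the function $m_\lambda$ is nonincreasing and at most $e^{C\lambda}$. Therefore

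$$m_\lambda(\lambda\sigma')\,\mathbb P\big(\sqrt{v_1}N\le\lambda(\sigma'-\sigma_1)\big)\le1\le m_\lambda(\lambda\sigma'')+e^{C\lambda}\,\mathbb P\big(\sqrt{v_2}N<-\lambda(\sigma_2-\sigma'')\big).$$

Let $Z_\lambda=e^{-\lambda G(\lambda\sigma'')}$ and $q=\sigma''/\sigma'>1$, so that $\mathbb EZ_\lambda^q=m_{q\lambda}(q\lambda\sigma')$. As $\lambda\to\infty$, the display gives

$$\limsup\mathbb EZ_\lambda^q\le1\le\liminf\mathbb EZ_\lambda.$$

So the nonnegative variable $Z_\lambda^q-1-q(Z_\lambda-1)$ tends to $0$ in mean. But it tends to $q-1$ on the event $\{G(1)>0\}$, which has positive probability. This contradicts Fatou's lemma. ∎

*Proof of Corollary 9.* By Theorem 7 and Proposition 8, exactness in either setting is equivalent to (Q) or (S). If $\ell$ is Lipschitz, then $g$ is bounded and increasing, so (Q) fails.

A symmetric problem clearly satisfies (S). Conversely, assume (S), and let $q$ be the quantile function of $\varepsilon$. For each $u$, the functions

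$$y\mapsto\psi(-u-q(y))\qquad\text{and}\qquad y\mapsto-\psi(u-q(1-y))$$

are nonincreasing on $(0,1)$ and have the same distribution. They therefore agree at every $y$ such that $q$ is continuous at $y$ and at $1-y$. For such $y$, put $s_y=q(y)+q(1-y)$. Then $\psi(t)=-\psi(-s_y-t)$ for all $t$.

Two different values of $s_y$ would make $\psi$ periodic, hence constant, which contradicts A3. So $s_y$ equals a constant $2s$. This says that $\varepsilon-s$ is symmetric and that $\psi(\cdot-s)$ is odd.

Finally, suppose that $g(u)=\mu u$. Then the bounded function $\psi'-\mu$ has zero convolution with the density of $\varepsilon+N$. By Wiener's theorem, the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1$. So if the characteristic function of $\varepsilon$ has no real zero, then $\psi'=\mu$ almost everywhere. ∎

*Proof of Corollary 10.* Write $\psi_\pm=\ell'(\pm1,\cdot)$. Fisher consistency reads

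$$p(\eta)\psi_+(\eta)+(1-p(\eta))\psi_-(\eta)=0\qquad\text{for all }\eta\in\mathbb R. \tag{16}$$

By A3, the functions $\psi_+$ and $\psi_-$ have at most one common zero. At every other $\eta$, (16) shows that they are nonzero and of opposite signs. Condition (G) then fails by Proposition 8(a). Condition (S) at $u=0$ would require $p(\eta)=1/2$ at all such $\eta$, so it fails too.

Condition (Q), applied at two values of $\eta$, would make $\psi_+$ and $\psi_-$ affine. They are nondecreasing and not both constant. Two such functions cannot have opposite signs near both $+\infty$ and $-\infty$. So (Q) fails, and Theorem 7 concludes the proof. ∎

*Proof of Proposition 11.* Theorem 7 provides a biased design in some dimension $d_0$. Adding new coordinate vectors as inputs does not change the stationary law of the first $d_0$ coordinates. So there is a biased design $\mathsf P_1$ in every dimension $d\ge d_0$.

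Let $R_t=(1-t)R_0+tR_1$ be the kernel of the mixture, and let $\pi_t$ be its invariant law. By (10) and strong convexity, there is $q<1$ such that every $R_t$ multiplies Lipschitz constants by at most $q$. The first moments of the $\pi_t$ are bounded, by Lemmas 12 and 13.

Fix $s\in[0,1]$. For a Lipschitz function $h$, define

$$Eh=(R_1-R_0)\sum_{k\ge0}\big(R_s^kh-\pi_s(h)\big).$$

Then $|Eh(0)|+\mathrm{Lip}(Eh)\le C\,\mathrm{Lip}(h)$. The sum solves the Poisson equation for $R_s$, so invariance of $\pi_t$ gives

$$\pi_t(h)=\pi_s(h)+(t-s)\,\pi_t(Eh).$$

Iterating, $\pi_t(h)=\sum_{n\ge0}(t-s)^n\pi_s(E^nh)$ for $t$ close to $s$. Hence the mean of $\pi_t$ is analytic on $[0,1]$, endpoints included. It is nonzero at $t=1$, so it vanishes at only finitely many points. ∎
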